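# On the Contraction Factor of Piecewise Quadratic Terminal Costs for MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the contraction factor $\beta$ in the terminal ingredients that Mulagaleti, Houska, Zanon, and Villanueva proposed for linear-quadratic model predictive control (MPC). For every horizon $N\ge2$, and already for simplex templates, it is NP-hard to decide whether some $\beta$ makes a given state feasible. The choice can nevertheless be avoided if the constraints are polytopes and the template contains a polytope that is contracted by the linear-quadratic regulator, with a condition number $\kappa$. We replace $\beta$ by an explicit matrix of order $O(\log^2(\kappa/\varepsilon))$. This yields a control Lyapunov function, given by one convex quadratic program, whose domain and values are at least as good as those of all $\beta$ simultaneously, up to scaling the state by $1-\varepsilon$. For fixed $\varepsilon$, this matrix order is optimal in the worst case up to a constant factor.

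## 1 Introduction

An MPC controller with a short horizon depends on its terminal ingredients. The terminal region determines which states are feasible, and a terminal cost that is a control Lyapunov function (CLF) yields stability and a performance bound (Rawlings et al., 2017).

Mulagaleti et al. (2026) construct such ingredients from the configuration-constrained (cc-)polytopes of Villanueva et al. (2024). Their terminal region $\mathbb T(\beta)$ is the union of all cc-polytopes that can be steered at rate $\beta$ toward a cc-polytope that is invariant under the linear-quadratic regulator (LQR). Both polytopes are optimized online, whereas $\beta$ is fixed in advance. A similar factor appears in tube MPC (Badalamenti et al., 2026). In the experiments of Mulagaleti et al., the admissible region grows with $\beta$, but they caution that this is not guaranteed. We ask whether the best $\beta$ can be found efficiently, and whether it has to be found at all.

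Villanueva and Houska (2026) show that verifying control invariance of a polytope given by its facets is coNP-complete. That difficulty is absent here, since every $\mathbb T(\beta)$ is control invariant and membership is a linear program. Finitely many terminal regions can be merged by interpolation (Bacic et al., 2003), at the price of one block of variables per region. Other approaches generate the predicted inputs by an auxiliary linear system (Cannon and Kouvaritakis, 2005; Anevlavis et al., 2024) or use exponentially growing time steps (Shin and Zavala, 2023). We draw on these last two ideas to merge a continuum of terminal regions and costs with polylogarithmically many blocks.

*Contributions:* For polytopic constraints and positive definite stage costs, we establish the following results.

1. For every horizon $N\ge2$, choosing $\beta$ is NP-hard, even with a simplex template. The values of $\beta$ that make one state feasible can form $2^{\Omega(\sqrt{n_x})}$ connected components; see Theorem 1 and Corollary 1.
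2. Under a contraction assumption with constant $\kappa$, a CLF built from $O(\log^2(\kappa/\varepsilon))$ cc-polytopes matches all $\beta$ at once, up to scaling by $1-\varepsilon$; see Theorems 2 and 3.
3. For fixed $\varepsilon$, this number is of optimal order within our construction. Without the assumption, no polynomial-time polyhedral construction exists unless P = NP; see Theorem 4 and Proposition 2.

The hard instances in the first result satisfy the assumption of the second, with $\log\kappa$ polynomial in the input size.

*Outline:* Section 2 reviews the terminal ingredients. Section 3 proves the hardness result. Section 4 introduces the new terminal cost, and Section 5 discusses the resulting controller and its complexity.

*Notation:* We write $\|x\|_Q^2=x^\top Qx$. The unit ball of the $\infty$-norm is $\mathcal B$, the $j$-th unit vector is $\iota_j$, and vector inequalities are componentwise. Sums of sets are Minkowski sums. In complexity statements all data, including the Riccati solution, are rational and encoded in binary.

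## 2 Model Predictive Control

We consider the MPC problem

$$
V_N(x_0)=\min_{x,u}\ \sum_{k=0}^{N-1}\ell(x_k,u_k)+m(x_N)\quad\text{s.t.}\quad
\begin{cases}\forall k\in\{0,\dots,N-1\},\\ x_{k+1}=Ax_k+Bu_k,\\ x_k\in\mathbb X,\ u_k\in\mathbb U,\end{cases}\tag{1}
$$

with $\ell(x,u)=x^\top Qx+2x^\top Su+u^\top Ru$.

**Assumption 1.** The sets $\mathbb X\subseteq\mathbb R^{n_x}$ and $\mathbb U\subseteq\mathbb R^{n_u}$ are polytopes containing the origin.

**Assumption 2.** The cost $\ell$ is positive definite and $(A,B)$ is stabilizable.

Let $P\succ0$ be the stabilizing Riccati solution, let $K$ be the LQR gain, and set $H=R+B^\top PB$. Then

$$
\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_H^2.\tag{2}
$$

A positive definite terminal cost $m$ with domain in $\mathbb X$ is a CLF if every $x$ in its domain admits a $u\in\mathbb U$ with

$$
\ell(x,u)+m(Ax+Bu)\le m(x).\tag{3}
$$

### 2.1 Configuration-Constrained Terminal Ingredients

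Let $\mathcal P(y)=\{x\mid Fx\le y\}$, where $F$ has $\mathsf f$ nonzero rows.

**Assumption 3.** The template $(F,E,V)$ is such that $\mathcal P(y)=\operatorname{conv}\{V_1y,\dots,V_{\mathsf v}y\}$ if and only if $Ey\le0$.

The sets $\mathcal P(y)$ with $Ey\le0$ are the cc-polytopes. With vertex inputs $v=(v^1,\dots,v^{\mathsf v})$, define the polyhedron

$$
\mathbb S=\{(y,v,y^+)\mid Ey\le0,\ \forall i:\ V_iy\in\mathbb X,\ v^i\in\mathbb U,\ AV_iy+Bv^i\in\mathcal P(y^+)\}.
$$

If $(y,v,y^+)\in\mathbb S$, then interpolating the vertex inputs steers every point of $\mathcal P(y)$ into $\mathcal P(y^+)$. We abbreviate

$$
\mathsf Ky=(KV_1y,\dots,KV_{\mathsf v}y),\qquad \mathsf H=I_{\mathsf v}\otimes H,\qquad \mathbb Y_{\sf LQR}=\{y\mid(y,\mathsf Ky,y)\in\mathbb S\},
$$

and denote by $\widehat{\mathbb T}_{\sf LQR}$ the union of all $\mathcal P(y_{\sf s})$ with $y_{\sf s}\in\mathbb Y_{\sf LQR}$.

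For $\beta\in[0,1]$, Mulagaleti et al. (2026) define $\mathbb T(\beta)$ as the set of all $x$ for which some $(y,v,y_{\sf s})$ satisfies

$$
Fx\le y,\qquad y_{\sf s}\in\mathbb Y_{\sf LQR},\qquad (y,v,y_{\sf s}+\beta(y-y_{\sf s}))\in\mathbb S.\tag{4}
$$

For $\beta<1$, they prove that

$$
m_\beta(x)=\min_{y,v,y_{\sf s}}\ \|x\|_P^2+\|y-y_{\sf s}\|_\Gamma^2+\sum_{i=1}^{\mathsf v}\|v^i-KV_iy\|_\Theta^2\quad\text{s.t. (4)}\tag{5}
$$

is a CLF if $\Gamma\succeq0$ and $\Theta\succeq H/(1-\beta^2)$. We allow any such weights, possibly depending on $\beta$. The corresponding value function of (1) is $V_N^\beta$. The admissible region $\mathcal O_N(\beta)$ consists of the states $x_0$ for which the constraints of (1) can be met with $x_N\in\mathbb T(\beta)$.

The next assumption quantifies how well the template fits the LQR closed loop.

**Assumption 4.** There are $\kappa\ge2$ and $y^\circ$ such that $(y^\circ,\mathsf Ky^\circ,(1-1/\kappa)y^\circ)\in\mathbb S$ and $\mathbb X\subseteq\kappa\mathcal P(y^\circ)$.

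Since $0\in\mathbb X$, this implies $y^\circ\ge0$ and $y^\circ\in\mathbb Y_{\sf LQR}$.

**Remark 1.** Suppose that the origin is interior to $\mathbb X$, to $\mathbb U$, and to some cc-polytope that $A+BK$ contracts by a factor less than one. Then the linear inequalities $Ey\le0$, $y\ge\mathbf 1$, $F(A+BK)V_iy\le y-\mathbf 1$ are feasible. Scaling down a solution of polynomial bit length shows that Assumption 4 holds with a $\kappa$ that is computable in polynomial time. In particular, $\log\kappa$ is polynomial in the size of the data.

**Proposition 1.** Let Assumptions 1–3 hold.

1. If $Ey\le0$, $Ey'\le0$, and $\alpha,\alpha'\ge0$, then $\mathcal P(\alpha y+\alpha'y')=\alpha\mathcal P(y)+\alpha'\mathcal P(y')$.
2. We have $0\in\mathcal P(y_{\sf s})$ for all $y_{\sf s}\in\mathbb Y_{\sf LQR}$.
3. If all cc-polytopes in $\mathbb X$ have $\infty$-norm diameter at most $D$, then every $x\in\mathbb T(\beta)$ admits a $u\in\mathbb U$ with $\|Ax+Bu-\beta x\|_\infty\le D$.

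*Proof.* In the first statement, the facet representation gives "$\supseteq$" and the vertex representation gives "$\subseteq$". The second holds because $\mathcal P(y_{\sf s})$ is nonempty, closed, and invariant under the stable matrix $A+BK$. For the third, (4) and the first statement give $Ax+Bu=\beta z+(1-\beta)z_{\sf s}$ with $z\in\mathcal P(y)$ and $z_{\sf s}\in\mathcal P(y_{\sf s})$. Here $\|z-x\|_\infty\le D$ and $\|z_{\sf s}\|_\infty\le D$. ∎

**Motivating example.** Consider $x^+=\lambda x+u$ in $\mathbb R^2$ with $\lambda\in[0,1)$, $Q=R=I$, $S=0$, and the template of axis-parallel boxes. For $\delta\in(0,\frac12]$, let

$$
\mathbb X=\{x\in\mathcal B\mid |(\iota_1-\iota_2)^\top x|\le2\delta\},\qquad\mathbb U=\delta\mathcal B.\tag{6}
$$

Here $P=pI$ with $p\ge1$ and $A+BK=\frac{\lambda}{1+p}I$. Thus Assumption 4 holds with $\mathcal P(y^\circ)=\delta\mathcal B$ and $\kappa=1/\delta$. Taking $\mathcal P(y)=\{x\}$, $v=0$, and $y_{\sf s}=0$ shows that $\mathbb T(\lambda)=\mathbb X$. However, every box in $\mathbb X$ has edges of length at most $4\delta$, so Proposition 1 gives

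$$
\mathbb T(\beta)\subseteq\frac{5\delta}{|\beta-\lambda|}\,\mathcal B\qquad\text{for all }\beta\ne\lambda.\tag{7}
$$

For small $\delta$, the terminal region collapses when $\beta$ moves away from $\lambda$ in either direction.

## 3 Choosing the Contraction Factor

This section shows that the narrow peak in the example can be repeated, with one peak for each solution of a Boolean formula.

### 3.1 A Polytope That Touches a Parabola

Consider a 3-SAT formula in the variables $b_2,\dots,b_d$. We add a variable $b_1$ and the clause $b_1\vee b_1\vee b_1$. A *solution* is a vector $b^*\in\{0,1\}^d$ that satisfies all clauses. For a clause $C$ and $b\in[0,1]^d$, let $\sigma_C(b)$ be the sum of its three literals, where a negated variable counts as $1-b_i$. Set

$$
a_i=4^{-i},\qquad \gamma=64^{-d-1},\qquad \Phi(b,p)=\sum_ia_i^2b_i+2\sum_{i<j}a_ia_jp_{ij}.
$$

Given $\tau\in(0,\frac1{16}]$, let $\Pi$ be the polytope of all $(q,b,p)$ such that, for all $i<j$ and all clauses $C$,

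$$
\begin{gathered}
b\in[0,1]^d,\qquad p_{ij}\in[0,1],\qquad p_{ij}\ge b_i+b_j-1,\\
\Phi(b,p)\le q\le1/\tau,\qquad q\ge\Phi(b,p)+1-\sigma_C(b).
\end{gathered}
$$

On $\Pi$ we have $0\le a^\top b\le\frac13$ and $0\le\Phi\le\frac19$. Every solution $b^*$ gives a point of $\Pi$ with $p_{ij}=b_i^*b_j^*$ and $q=(a^\top b^*)^2$. The next lemma is a quantitative converse. Its use of geometric weights to enforce integrality is due to Matsui (1996).

**Lemma 1.** Let $\mu\in\mathbb R$ satisfy $|\mu-a^\top b^*|\ge4^{-d-1}$ for every solution $b^*$. Then all $(q,b,p)\in\Pi$ satisfy, with $t=a^\top b$,

$$
q-2\mu t+\mu^2=(q-t^2)+(t-\mu)^2\ge\gamma.
$$

*Proof.* From $p_{ij}\ge b_ip_{ij}\ge b_i(b_i+b_j-1)$ we get $p_{ij}-b_ib_j\ge-b_i(1-b_i)$. Since $2\sum_{j>i}a_j\le\frac23a_i$, it follows that

$$
\Phi(b,p)-t^2=\sum_ia_i^2b_i(1-b_i)+2\sum_{i<j}a_ia_j(p_{ij}-b_ib_j)\ge\frac13\sum_ia_i^2b_i(1-b_i).\tag{8}
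$$

In particular, $q\ge t^2$. Let $\hat b$ be a binary vector nearest to $b$, and set $\omega=\|b-\hat b\|_\infty$. There are three cases.

- If $\omega\ge4^{-d-1}$, then (8) gives $q-t^2\ge16^{-d}\omega/6\ge\gamma$.
- If $\omega<4^{-d-1}$ and $\hat b$ violates a clause $C$, then $q-t^2\ge1-\sigma_C(b)\ge1-3\omega\ge\gamma$.
- If $\omega<4^{-d-1}$ and $\hat b$ is a solution, then $|t-\mu|\ge4^{-d-1}-\omega/3\ge4^{-d}/6$, so $(t-\mu)^2\ge\gamma$. ∎

### 3.2 Hardness

Given a horizon $N\ge2$, set $\tau=1/(8N)$. To each solution $b^*$ we assign the factor

$$
\beta(b^*)=1-\tau+\tau a^\top b^*
$$

and the open interval $I(b^*)\subset(0,1)$ of radius $\tau4^{-d-1}$ around it. Distinct centers differ by at least $\tau4^{-d}$, so these intervals have disjoint closures.

**Theorem 1.** Given a formula, a horizon $N\ge2$, and a rational $\eta\in(0,1)$, one can construct in polynomial time an MPC problem with $n_x=3+d(d+1)/2$ and a state $\bar x$ with $\|\bar x\|_\infty=1$ such that:

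1. The pair $(A,B)$ is controllable, the template is a simplex, and Assumptions 1–4 hold with $\log\kappa$ polynomial in the input size.
2. We have $\bar x\in\mathcal O_N(\beta(b^*))$ for every solution $b^*$.
3. If $\beta\in[0,1]$ lies in none of the intervals $I(b^*)$, then $\mathcal O_N(\beta)\subseteq\eta\mathcal B$.

*Proof.* Set $\delta=\eta\gamma\tau^3/14$.

*Part I (Plant, Cost, and Template):* Write $x=(\xi,\xi',\xi'',w)$, where the first three components are scalar, and let

$$
\xi^+=(1-\tau)\xi+\tau\xi',\qquad(\xi')^+=(1-\tau)\xi'+\tau\xi'',\qquad(\xi'',w)^+=u.\tag{9}
$$

This system is controllable. With $\nu=(1,2,\dots,2)$, choose

$$
P=\operatorname{diag}(\nu),\qquad Q=P-A^\top PA,\qquad S=0,\qquad R=I.
$$

Convexity of the square gives $Q\succeq\tau I$. Since $A^\top PB=0$, the matrix $P$ is the Riccati solution and $K=0$.

Let $F$ consist of the rows of $-I$ and the row $\nu^\top$, and let $E=-(\nu^\top,1)$. Each $V_iy$ is the intersection of all but one of the facet hyperplanes. The cc-polytopes are then the simplices

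$$
z+\alpha\operatorname{conv}\{0,\iota_1,\iota_2/2,\dots,\iota_{n_x}/2\},\qquad z\in\mathbb R^{n_x},\ \alpha\ge0.\tag{10}
$$

The matrix $A$ is nonnegative. With $g=(4,2,1,\dots,1)$, it satisfies $Ag\le(1-\frac\tau2)g$ and $\nu^\top A\le(1-\frac\tau2)\nu^\top$. Set $\varrho=4\nu^\top g/\tau$. On the simplex $\{x\mid x\ge-g,\ \nu^\top x\le\varrho\}$ we have

$$
Ax\ge-(1-\tfrac\tau2)g,\qquad\nu^\top Ax\le\nu^\top A(x+g)\le(1-\tfrac\tau2)(\varrho+\nu^\top g)\le(1-\tfrac\tau4)\varrho.
$$

Hence this simplex is contracted by the factor $1-\tau/4$.

*Part II (Constraints):* Consider the pyramid

$$
\mathbb X_0=\{\xi\cdot(1,a^\top b,q,b,p)\mid0\le\xi\le2,\ (q,b,p)\in\Pi\}.
$$

It is described by $0\le\xi\le2$, the homogenized inequalities of $\Pi$, and one equation, which is the only constraint involving $\xi'$. Its points satisfy $\|x\|_\infty\le\xi/\tau$. The point $x^\circ\in\mathbb X_0$ with $\xi=q=1$ and $b_i=p_{ij}=\frac12$ satisfies all the inequalities strictly. Define

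$$
\mathbb X=\mathbb X_0-\delta x^\circ+[-\delta,\delta]\,\iota_2,\qquad\mathbb U=\tau^{-1}\mathcal B.
$$

A facet representation of $\mathbb X$ is obtained by shifting the inequalities and relaxing the equation by $\pm\delta$. The origin is interior to $\mathbb X$, so Part I and Remark 1 prove the first statement. Moreover,

$$
\{x\in\mathbb X_0\mid\xi\le1\}\subseteq\mathbb X\subseteq\mathbb X_0+2\delta\mathcal B.\tag{11}
$$

Segments in $\mathbb X$ parallel to $\iota_2$ have length at most $2\delta$. By (10), every cc-polytope in $\mathbb X$ therefore has diameter at most $4\delta$.

*Part III (Feasibility at a Solution):* Let $b^*$ be a solution. Set $t=a^\top b^*\in[\frac14,\frac13]$, $\beta=\beta(b^*)$, and

$$
z=(1,t,t^2,b^*,(b_i^*b_j^*)_{i<j})\in\mathbb X_0.
$$

By (9), some $u\in\mathbb U$ satisfies $Az+Bu=\beta z$. Using singletons and $y_{\sf s}=0$ in (4), we find that $\mathbb T(\beta)$ contains the segment from $0$ to $z$.

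Let $\bar x=(1,0,1,0)\in\mathbb X_0$, which does not depend on $b^*$. Define

$$
s=(1-\tau)^2+\tau^2,\qquad t_1=\frac{\tau}{1-\tau},\qquad q_1=\frac{st}{\tau(1-\tau)}-1.
$$

Since $(1-\tau)^2\le s\le1-\tau$ and $\tau\le\frac1{16}$, we have $2\le q_1\le1/\tau$ and $4t_1\le1$. Hence $(q_1,4t_1\iota_1,0)\in\Pi$. The sequence

$$
x_0=\bar x,\qquad x_1=(1-\tau)(1,t_1,q_1,4t_1\iota_1,0),\qquad x_k=s\beta^{k-2}z\quad(k\ge2)
$$

satisfies (9) with inputs in $\mathbb U$, and it lies in $\mathbb X$ by (11). As $x_N\in\mathbb T(\beta)$, the second statement follows.

*Part IV (Collapse Elsewhere):* Let $\beta$ lie in none of the intervals, and write $\beta=1-\tau+\tau\mu$. Then $\mu$ satisfies the hypothesis of Lemma 1, and $1+|\mu|\le1/\tau$. For $x\in\mathbb T(\beta)$, Proposition 1 and (9) give

$$
|\xi'-\mu\xi|\le4\delta/\tau,\qquad|\xi''-\mu\xi'|\le4\delta/\tau.
$$

The linear function $\psi(x)=\xi''-2\mu\xi'+\mu^2\xi$ thus satisfies $\psi(x)\le4\delta/\tau^2$. Choose $\hat x\in\mathbb X_0$ within distance $2\delta$ of $x$. By Lemma 1,

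$$
\gamma\hat\xi\le\psi(\hat x)\le4\delta/\tau^2+2\delta(1+|\mu|)^2\le6\delta/\tau^2.
$$

Consequently, $\xi+2\delta\le10\delta/(\gamma\tau^2)$ on $\mathbb T(\beta)$.

Now consider an admissible trajectory with $x_N\in\mathbb T(\beta)$. By (11), $\xi_k'\ge-2\delta$, so $\xi_{k+1}+2\delta\ge(1-\tau)(\xi_k+2\delta)$. Since $(1-\tau)^N\ge\frac78$, we obtain $\xi_0+2\delta\le12\delta/(\gamma\tau^2)$. A last use of (11) gives

$$
\|x_0\|_\infty\le2\delta+\frac{\xi_0+2\delta}{\tau}\le\frac{14\delta}{\gamma\tau^3}=\eta.\qquad∎
$$

**Corollary 1.** Fix $N\ge2$ and consider problems with simplex templates that satisfy Assumptions 1–4.

1. It is NP-hard to decide whether a given state belongs to $\mathcal O_N(\beta)$ for some $\beta\in[0,1)$.
2. It is NP-hard to approximate $\sup_\beta\max_{x\in\mathcal O_N(\beta)}\|x\|_\infty$ within a factor $2^{n_x}$.
3. The set $\{\beta\mid\bar x\in\mathcal O_N(\beta)\}$ can have $2^{\Omega(\sqrt{n_x})}$ connected components, even with $O(n_x)$ state and input constraints.

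*Proof.* For the first two statements, apply Theorem 1 with $\eta=2^{-2n_x-1}$ and use the NP-hardness of 3-SAT. For the third, take the formula whose only clause is $b_1\vee b_1\vee b_1$. It has $2^{d-1}$ solutions. ∎

## 4 Terminal Costs with a Contraction Matrix

We call $\Lambda\in\mathbb R^{M\times M}$ a *contraction matrix* if it is nonnegative, has row sums at most one, and has spectral radius less than one. Let

$$
W=\sum_{t=0}^\infty(\Lambda^t)^\top\iota_1\iota_1^\top\Lambda^t,\qquad\text{so that}\qquad W=\Lambda^\top W\Lambda+\iota_1\iota_1^\top.\tag{12}
$$

With variables $y=(y_1,\dots,y_M)$ and $v=(v_1,\dots,v_M)$, define

$$
\begin{aligned}
m_\Lambda(x)=\min_{y,v,y_{\sf s}}\ &\|x\|_P^2+\sum_{j,k=1}^MW_{jk}(v_j-\mathsf Ky_j)^\top\mathsf H(v_k-\mathsf Ky_k)\\
\text{s.t. }\ &Fx\le y_1,\quad y_{\sf s}\in\mathbb Y_{\sf LQR},\\
&\Big(y_j,\ v_j,\ y_{\sf s}+\sum_k\Lambda_{jk}(y_k-y_{\sf s})\Big)\in\mathbb S,\quad j=1,\dots,M.
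\end{aligned}\tag{13}
$$

Its domain is denoted by $\mathbb T(\Lambda)$. For $M=1$ and $\Lambda=\beta$, this is (5) with the smallest permitted weights, $\Gamma=0$ and $\Theta=H/(1-\beta^2)$.

### 4.1 Lyapunov Descent

The following proof adapts the scalar argument of Mulagaleti et al. (2026, Theorem 1).

**Theorem 2.** Let Assumptions 1–3 hold and let $\Lambda$ be a contraction matrix. Then $m_\Lambda$ is a convex, piecewise quadratic CLF on the polytope $\mathbb T(\Lambda)$, and $m_\Lambda(x)=\|x\|_P^2$ on $\widehat{\mathbb T}_{\sf LQR}$.

*Proof.* Since $W\succeq0$, (13) is a convex parametric quadratic program (QP) with value at least $\|x\|_P^2$. Its value function is therefore convex and piecewise quadratic, and the minimum is attained when finite. On $\widehat{\mathbb T}_{\sf LQR}$, the choice $y_j=y_{\sf s}$, $v_j=\mathsf Ky_{\sf s}$ attains $\|x\|_P^2$.

Let $(y,v,y_{\sf s})$ be a minimizer at $x$. Set $v_{\sf s}=\mathsf Ky_{\sf s}$ and

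$$
y_j^+=y_{\sf s}+\sum_k\Lambda_{jk}(y_k-y_{\sf s}),\qquad v_j^+=v_{\sf s}+\sum_k\Lambda_{jk}(v_k-v_{\sf s}),
$$

and define $y^{++}$ from $y^+$ in the same way. Each triple $(y_j^+,v_j^+,y_j^{++})$ is a convex combination of the triples $(y_k,v_k,y_k^+)$ and $(y_{\sf s},v_{\sf s},y_{\sf s})$, so it lies in $\mathbb S$. Write $x=\sum_i\alpha_iV_iy_1$ with convex weights $\alpha_i$, and take $u=\sum_i\alpha_iv_1^i\in\mathbb U$. Then $x^+=Ax+Bu\in\mathcal P(y_1^+)$, so $(y^+,v^+,y_{\sf s})$ is feasible at $x^+$.

The deviations $e_j=v_j-\mathsf Ky_j$ become $e_j^+=\sum_k\Lambda_{jk}e_k$. By (12), the double sum in (13) decreases by exactly $\|e_1\|_{\mathsf H}^2$. Convexity gives $\|u-Kx\|_H^2\le\sum_i\alpha_i\|e_1^i\|_H^2\le\|e_1\|_{\mathsf H}^2$. Together with (2), this proves (3). ∎

### 4.2 Matching All Contraction Factors

The next lemma shows that $m_\Lambda$ matches $m_\beta$ whenever $\beta$ is a suitable approximate eigenvalue of $\Lambda$.

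**Lemma 2.** Let Assumptions 1–4 hold, let $\Lambda$ be a contraction matrix, and let $\varepsilon\in[0,1)$ and $\beta\in[0,1]$. Suppose that some $c\in[0,1]^M$ with $c_1=1$ satisfies

$$
0\le\beta c-\Lambda c\le\frac{\varepsilon}{\kappa^2}\mathbf 1.\tag{14}
$$

Then $(1-\varepsilon)\mathbb T(\beta)\subseteq\mathbb T(\Lambda)$. If $\beta<1$, then also $m_\Lambda((1-\varepsilon)x)\le(1-\varepsilon)^2m_\beta(x)$ for all $x$. For $\varepsilon=0$, Assumption 4 is not needed.

*Proof.* Set $\theta=1-\varepsilon$ and $r=\beta c-\Lambda c$.

*Part I (Feasibility):* Let $(y,v,y_{\sf s})$ satisfy (4) at $x$, and define

$$
\tilde y_{\sf s}=\theta y_{\sf s}+\varepsilon y^\circ,\qquad\tilde y_j=\tilde y_{\sf s}+\theta c_j(y-y_{\sf s}),\qquad\tilde v_j=\mathsf K\tilde y_{\sf s}+\theta c_j(v-\mathsf Ky_{\sf s}).
$$

Then $\tilde y_{\sf s}\in\mathbb Y_{\sf LQR}$ and $F(\theta x)\le\theta y+\varepsilon y^\circ=\tilde y_1$. Combine the triple in (4), the triple $(y_{\sf s},\mathsf Ky_{\sf s},y_{\sf s})$, and the triple in Assumption 4 with the weights $\theta c_j$, $\theta(1-c_j)$, and $\varepsilon$. This gives

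$$
(\tilde y_j,\ \tilde v_j,\ \bar y_j+\theta r_jy)\in\mathbb S,\qquad\bar y_j=\theta(\Lambda c)_j\,y+\theta(1-\beta c_j)\,y_{\sf s}+\varepsilon(1-\tfrac1\kappa)\,y^\circ.
$$

The third entry required by (13) is

$$
\tilde y_j^+=\tilde y_{\sf s}+\theta(\Lambda c)_j(y-y_{\sf s})=\bar y_j+\theta r_jy_{\sf s}+\tfrac\varepsilon\kappa y^\circ.
$$

We have $0\in\mathcal P(y_{\sf s})$ and, by (14),

$$
\theta r_j\mathcal P(y)\subseteq\theta r_j\kappa\mathcal P(y^\circ)\subseteq\tfrac\varepsilon\kappa\mathcal P(y^\circ).
$$

Since $E\bar y_j\le0$, Proposition 1 yields $\mathcal P(\bar y_j+\theta r_jy)\subseteq\mathcal P(\tilde y_j^+)$. Hence $(\tilde y_j,\tilde v_j,\tilde y_j^+)\in\mathbb S$, and $\theta x\in\mathbb T(\Lambda)$. If $\varepsilon=0$, then $r=0$ and $y^\circ$ plays no role.

*Part II (Cost):* Let $\beta<1$ and $x\in\mathbb T(\beta)$, and take a minimizer of (5) in Part I. We have $\tilde v_j-\mathsf K\tilde y_j=\theta c_j(v-\mathsf Ky)$. As $\Lambda$ is nonnegative, (14) implies $0\le\Lambda^tc\le\beta^tc$ for all $t$. Therefore

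$$
c^\top Wc=\sum_{t=0}^\infty(\Lambda^tc)_1^2\le\frac1{1-\beta^2}.
$$

It follows that

$$
m_\Lambda(\theta x)\le\theta^2\Big(\|x\|_P^2+\frac{\|v-\mathsf Ky\|_{\mathsf H}^2}{1-\beta^2}\Big)\le\theta^2m_\beta(x).\qquad∎
$$

**Remark 2.** For $M=1$, Lemma 2 gives $(1-\varepsilon)\mathbb T(\beta)\subseteq\mathbb T(\beta')$ whenever $\beta'\in[0,1)$ and $0\le\beta-\beta'\le\varepsilon/\kappa^2$. A search over $\lceil\kappa^2/\varepsilon\rceil$ grid values thus loses at most a factor $1-\varepsilon$. The inapproximability in Corollary 1 therefore requires large $\kappa$.

It remains to find a small matrix for which every $\beta\in[0,1]$ satisfies (14). For $1\ge\mu_1\ge\dots\ge\mu_M>0$, consider the bidiagonal contraction matrix

$$
\Lambda_{jj}=1-\mu_j,\qquad\Lambda_{j,j+1}=\mu_j\quad(j<M).\tag{15}
$$

Here each polytope contracts toward the next one, and the last contracts toward $\mathcal P(y_{\sf s})$. The proof below represents a slow decay by a chain of faster ones, as in the canonical form of acyclic Markov models (Cumani, 1982). Geometric spacing of the rates is familiar from rational approximation (Newman, 1964).

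**Theorem 3.** Let Assumptions 1–4 hold, let $\varepsilon\in(0,1)$, and set

$$
L=1+\lceil\log_2(\kappa^2/\varepsilon)\rceil,\qquad M=L(L+1)/2.
$$

Let $\Lambda$ be given by (15), where the sequence $(\mu_j)$ contains the value $2^{-l}$ exactly $L-l$ times for $l=0,\dots,L-1$. Then

$$
(1-\varepsilon)\operatorname{conv}\bigcup_{\beta\in[0,1]}\mathbb T(\beta)\ \subseteq\ \mathbb T(\Lambda),
$$

and, for all $x$,

$$
m_\Lambda((1-\varepsilon)x)\le(1-\varepsilon)^2\inf_{\beta\in[0,1)}m_\beta(x).
$$

*Proof.* Since $\mathbb T(\Lambda)$ is convex, it suffices to verify (14) for each $\beta\in[0,1]$. Set $\mu=1-\beta$. Let $l\le L-1$ be the largest integer with $2^{-l}\ge\mu$, and let $J$ be the last index with $\mu_J=2^{-l}$. Define

$$
c_j=\prod_{k<j}\Big(1-\frac{\mu}{\mu_k}\Big)\quad(j\le J),\qquad c_j=0\quad(j>J).\tag{16}
$$

Then $c\in[0,1]^M$ and $c_1=1$. For $j<J$,

$$
(\Lambda c)_j=(1-\mu_j)c_j+(\mu_j-\mu)c_j=\beta c_j,
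$$

and for $j>J$ both $(\Lambda c)_j$ and $\beta c_j$ vanish. The only remaining residual is $r_J=(\mu_J-\mu)c_J\ge0$.

If $l=L-1$, then $r_J\le2^{1-L}$. Otherwise $\mu>2^{-l-1}$, so each of the $L-l-1$ factors of $c_J$ with $\mu_k=2^{-l}$ is at most $\frac12$. This gives $r_J\le2^{-l-1}2^{-(L-l-1)}=2^{-L}$. In both cases $r_J\le\varepsilon/\kappa^2$. ∎

**Remark 3.** Finitely many factors $\beta_1<\dots<\beta_M<1$ can be merged without loss and without Assumption 4. Take $\mu_j=1-\beta_j$ in (15). For $\beta=\beta_J$, the vector (16) has zero residual, so $m_\Lambda\le\min_jm_{\beta_j}$.

For the whole interval, the scaling cannot be omitted. Consider $x^+=2x+u$ with $\mathbb U=[-1,1]$, $\mathbb X=[-2,2]$, and the interval template. The points $1/(2-\beta)\in\mathbb T(\beta)$ tend to $1$ as $\beta\to1$, and the state $1$ cannot be stabilized. Hence no CLF with a closed domain is finite at all of them.

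**Motivating example *(continued)*.** Suppose that a list of scalar factors is chosen independently of $\lambda$, and that the convex hull of their terminal regions must contain $\frac12\mathbb X$. By (7), every $\lambda$ must be within $10\delta$ of the list, which therefore has at least $\kappa/20$ entries. Theorem 3 achieves the same inclusion for all $\lambda$ with one matrix of order $O(\log^2\kappa)$.

## 5 Complete Formulation

Substituting (13) into (1) gives a single convex QP. We denote its value function by $V_N^\Lambda$ and its admissible region by $\mathcal O_N(\Lambda)$.

**Corollary 2.** In the setting of Theorem 3, and for every $N\ge1$, the MPC controller is recursively feasible and asymptotically stabilizing on

$$
\mathcal O_N(\Lambda)\ \supseteq\ (1-\varepsilon)\operatorname{conv}\bigcup_{\beta\in[0,1]}\mathcal O_N(\beta).
$$

Its closed-loop cost from $(1-\varepsilon)x_0$ is at most $(1-\varepsilon)^2\inf_{\beta\in[0,1)}V_N^\beta(x_0)$.

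*Proof.* By Theorem 2 and the usual shifting argument (Rawlings et al., 2017), feasibility is preserved and $V_N^\Lambda$ decreases by at least the stage cost in each step. It therefore bounds the closed-loop cost. It is also positive definite and continuous on its polytopic domain, which gives stability. Scaling an admissible trajectory by $1-\varepsilon$ preserves the constraints and multiplies its stage costs by $(1-\varepsilon)^2$. The remaining claims now follow from Theorem 3 and the convexity of $\mathcal O_N(\Lambda)$. ∎

### 5.1 Computational Complexity

The QP has $N(n_x+n_u)+M(\mathsf f+\mathsf vn_u)+\mathsf f$ variables. Its terminal part contains $M+1$ copies of the inequalities of $\mathbb S$, compared with two in (5). The matrices $\Lambda$ and $W$ depend only on $L$, and $W$ is found by solving the linear equation (12). In the setting of Remark 1, the QP can thus be constructed in time polynomial in $N$, the size of the data, and $\log(1/\varepsilon)$.

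The next result shows that the order $\log^2\kappa$ is necessary, even if the contraction matrix is dense and tailored to the plant.

**Theorem 4.** For every $\kappa\ge10^3$ there is a problem satisfying Assumptions 1–4 with this $\kappa$ that has the following property. If $\Lambda$ is a contraction matrix of order at most $(\ln\kappa)^2/40$, and $\theta>0$ satisfies $\theta\,\mathbb T(\beta)\subseteq\mathbb T(\Lambda)$ for all $\beta\in[0,1)$, then

$$
\theta\le(\ln\kappa)^4\kappa^{-1/4}.
$$

*Proof.* The proof is given in the Appendix.

Finally, Assumption 4 cannot simply be dropped, whichever polyhedral construction is used.

**Proposition 2.** Unless P = NP, no polynomial-time algorithm computes, for every problem satisfying Assumptions 1–3, a system of linear inequalities whose projection onto the state space is a control invariant subset of $\mathbb X$ containing $\frac12\mathbb T(\beta)$ for all $\beta\in[0,1)$.

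*Proof.* Use the construction of Theorem 1 with $N=2$ and $\delta=0$, so that $\mathbb X=\mathbb X_0$. If the formula has a solution, Part III shows that some $\mathbb T(\beta)$ contains a point with $\xi=1$.

If it has none, Lemma 1 with $\mu=t$ gives $q-t^2\ge\gamma$ on $\Pi$. Along an admissible trajectory starting with $\xi>0$, the coordinate $\xi$ remains positive, and the ratio $t=\xi'/\xi$ satisfies

$$
t^+-t=\frac{\tau(q-t^2)}{1-\tau+\tau t}\ge\tau\gamma.
$$

Since $t\le\frac13$, such a trajectory cannot continue forever. Thus $\xi=0$ on every control invariant set. Maximizing $\xi$ over the computed system, which is a linear program, would decide 3-SAT. ∎

## 6 Conclusions

The scalar contraction factor can encode an arbitrary 3-SAT instance, so selecting it is NP-hard for horizons $N\ge2$ (Theorem 1). Under Assumptions 1–4, a bidiagonal contraction matrix removes the need for this selection. It retains convexity, Lyapunov descent, and the LQR cost on $\widehat{\mathbb T}_{\sf LQR}$, and it matches every factor up to scaling by $1-\varepsilon$ (Theorems 2 and 3). For fixed $\varepsilon$, its order is optimal among contraction matrices up to a constant factor (Theorem 4). These are worst-case results, and we have not tested the controller numerically. The optimal dependence on $\varepsilon$ for fixed $\kappa$ remains open.

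## Appendix

### Proof of Theorem 4

Set

$$
M=\lfloor(\ln\kappa)^2/40\rfloor\ge1,\qquad\delta=\frac1\kappa,\qquad h=\frac{\ln\kappa}{4M},\qquad\lambda_i=\tanh(ih)\quad(i=0,\dots,M).
$$

Then $1-\lambda_i\ge2/(1+\sqrt\kappa)\ge\sqrt\delta$. Take the Cartesian product of $M+1$ copies of the motivating example (6), with poles $\lambda_i$ and the box template. Assumption 4 holds with $\mathcal P(y^\circ)=\delta\mathcal B$, and all boxes in $\mathbb X$ have diameter at most $4\delta$. The state $x^{(i)}$ that equals $(1,1)$ in block $i$ and vanishes elsewhere belongs to $\mathbb T(\lambda_i)$.

*Part I (Approximate Eigenvectors):* Fix $i$ and a feasible point of (13) at $\theta x^{(i)}$. Choose points $z_j\in\mathcal P(y_j)$ with $z_1=\theta x^{(i)}$. By Proposition 1, some $u_j\in\mathbb U$ steers $z_j$ into

$$
\sum_k\Lambda_{jk}\mathcal P(y_k)+\Big(1-\sum_k\Lambda_{jk}\Big)\mathcal P(y_{\sf s}).
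$$

All points of this set are within distance $4\delta$ of $\sum_k\Lambda_{jk}z_k$. Let $\zeta_j^{(i)}$ be the first coordinate of block $i$ of $z_j$. Since $\|u_j\|_\infty\le\delta$, we obtain

$$
\zeta_1^{(i)}=\theta,\qquad\|\Lambda\zeta^{(i)}-\lambda_i\zeta^{(i)}\|_\infty\le5\delta.
$$

As $\|\Lambda\|_\infty\le1$, a telescoping sum gives, for all $t\ge0$,

$$
|(\Lambda^t\zeta^{(i)})_1-\theta\lambda_i^t|\le\frac{5\delta}{1-\lambda_i}\le5\sqrt\delta.
$$

The $M+1$ vectors $\zeta^{(i)}$ lie in a space of dimension at most $M$. Hence $\sum_i\alpha_i\zeta^{(i)}=0$ for some coefficients with $|\alpha_i|\le1$ and $\alpha_{i^*}=1$ for some $i^*$. Therefore

$$
\theta\,\Big|\sum_{i=0}^M\alpha_i\lambda_i^t\Big|\le5(M+1)\sqrt\delta\qquad\text{for all }t\ge0.\tag{17}
$$

*Part II (Isolating One Pole):* Consider the Blaschke product

$$
\phi(z)=\prod_{i\ne i^*}\frac{z-\lambda_i}{1-\lambda_iz}=\sum_{t=0}^\infty\phi_tz^t.
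$$

Hardy's inequality (Duren, 1970, Chapter 3) states that every $g(z)=\sum_tg_tz^t$ analytic on the closed unit disc satisfies

$$
\sum_{t=0}^\infty\frac{|g_t|}{t+1}\le\frac12\int_{|z|=1}|g(z)|\,|dz|.
$$

The function $\phi$ winds monotonically $M$ times around the unit circle, so the integral equals $2\pi M$ for $g=\phi'$. Thus $\sum_t|\phi_t|\le1+\pi M$. Since $\sum_t\phi_t\sum_i\alpha_i\lambda_i^t=\phi(\lambda_{i^*})$, (17) yields

$$
\theta\,|\phi(\lambda_{i^*})|\le5(M+1)(1+\pi M)\sqrt\delta\le42M^2\kappa^{-1/2}.
$$

The subtraction formula for $\tanh$ and the identity $\int_0^\infty\ln\tanh s\,ds=-\pi^2/8$ give

$$
|\phi(\lambda_{i^*})|=\prod_{i\ne i^*}\tanh(|i-i^*|h)\ge\prod_{k=1}^\infty\tanh^2(kh)\ge e^{-\pi^2/(4h)}=e^{-\pi^2M/\ln\kappa}\ge\kappa^{-1/4}.
$$

Consequently, $\theta\le42M^2\kappa^{-1/4}\le(\ln\kappa)^4\kappa^{-1/4}$. ∎
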